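# Rank-Sensitive Bounds on the Total Curvature of the Central Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the total curvature of the central trajectory of a standard form linear program with an $m\times n$ constraint matrix $A$, assuming that the primal and the dual problem have interior feasible solutions. Kakihara, Ohara and Tsuchiya expressed the Sonnevend–Stoer–Zhao integral through the embedding curvatures of information geometry. Using a theorem of Monteiro and Tsuchiya, they bounded the total embedding curvature by $O(n^{3.5}\log(\bar\chi_A^*+n))$, where $\bar\chi_A^*$ is a scaling-invariant condition number. We prove, for the same integrals, the bound
$$O(n\sqrt r\,\log\bar\chi_A^*+nr\log n),\qquad r=\min(m,n-m).$$
For 0-1 matrices, this replaces $O(n^{4.5}m)$ by $O(nm^{1.5}\log n)$. With $L=\log(n\bar\chi_A^*)$, we also prove the bound $O(n\sqrt{rL\log n}+\sqrt n\,r^{1.5}L)$. Finally, we show that this second bound is optimal up to a factor $O(\log^{1.5}n)$ when $r$ and $L$ exceed a large constant times $\log n$ and $r^2L\le n$. In that range the worst-case total curvature is $n\sqrt{rL}$ up to logarithmic factors.

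**Key words:** interior-point methods, linear programming, central trajectory, curvature integral, embedding curvature, condition number, elementary vectors

## 1 Introduction

### 1.1 Setting and background

Let $A\in\mathbf R^{m\times n}$ have rank $m$, where $0<m<n$. We deal with the linear programs
$$\min\ c^Tx\ \text{ s.t. } Ax=b,\ x\ge0,\qquad \max\ b^Ty\ \text{ s.t. } c-A^Ty=s,\ s\ge 0,\tag{1}$$
and assume throughout that both have interior feasible solutions. For $u\in\mathbf R$, let $(x(u),s(u))$ be the feasible pair with $x_is_i=e^u$ for all $i$. These pairs form the central trajectory.

Let $Q(u)$ be the orthogonal projection onto $\mathrm{Im}(XA^T)$, where $X=\mathrm{diag}(x(u))$, and let $P=I-Q$. We write $\mathbf 1$ for the all-ones vector and $\circ$ for the componentwise product. The curvature integral of Sonnevend, Stoer and Zhao [13] over the whole trajectory is
$$I_{PD}=\int_{-\infty}^{\infty}\kappa(u)\,du,\qquad \kappa=\|P\mathbf 1\circ Q\mathbf 1\|_2^{1/2}.$$
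This is the expression in [8, Proposition 4.2] with $t=e^{-u}$. On a bounded range of $u$, the integral divided by $\sqrt\beta$ gives the asymptotic iteration count of the Mizuno–Todd–Ye algorithm as the neighborhood width $\beta$ tends to zero, unless the trajectory is straight [9].

Kakihara, Ohara and Tsuchiya [8] introduced the total embedding curvatures $I_{\mathcal P}$ and $I_{\mathcal D}$ of the primal and the dual trajectory. By their Pythagorean relation [8, Theorem 4.3], the fourth power of the integrand of $I_{PD}$ is the sum of the fourth powers of the integrands of $I_{\mathcal P}$ and $I_{\mathcal D}$. Hence
$$\max[I_{\mathcal P},I_{\mathcal D}]\le I_{PD}\le I_{\mathcal P}+I_{\mathcal D}.\tag{2}$$
Let $\bar\chi_A=\max_B\|A_B^{-1}A\|$, where $B$ ranges over the bases, and let $\bar\chi_A^*=\inf_D\bar\chi_{AD}$, where $D$ ranges over the positive diagonal matrices. The global theorem [8, Theorem 4.4] bounds the three integrals by $O(n^{3.5}\log(\bar\chi_A^*+n))$, and by $O(n^{4.5}m)$ when $A$ is a 0-1 matrix. Our purpose is to improve this theorem and to separate the roles of $n$ and of the rank.

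### 1.2 Bounds depending only on the constraint matrix

Vavasis and Ye [15] gave the first interior-point algorithm whose iteration count is bounded in terms of $A$ alone. Their bound $O(n^{3.5}\log(\bar\chi_A+n))$ comes from counting crossover events. Monteiro and Tsuchiya [9] carried this analysis over to $I_{PD}$, and theirs is the estimate used in [8].

Dadush, Huiberts, Natura and Végh [4] related $\bar\chi_A^*$ to the circuits of $A$ and obtained a layered least squares algorithm with $O(n^{2.5}\log n\,\log(\bar\chi_A^*+n))$ iterations. Allamigeon, Dadush, Loho, Natura and Végh [2] bounded iteration counts by the straight line complexity of the max central path, and Dadush, Ma, Natura and Végh [5] sharpened their results. These works count iterations rather than estimate $I_{PD}$. We use two of their ideas: working with circuits [4], and replacing the trajectory by a monotone approximation along which a spectral potential is monotone [2].

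As to lower bounds, Allamigeon, Benchimol, Gaubert and Joswig [1] showed that the trajectory can make exponentially many turns when $A$ is badly conditioned. Mut and Terlaky [10] proved a worst-case bound $\Omega(n)$ for the curvature integral. Redundant inequalities were used to bend the trajectory in [6, 11], and our examples use this device too.

### 1.3 Main Results

Let $r=\min(m,n-m)$ and $L^*=\log(n\bar\chi_A^*)$. Section 2 collects basic estimates.

In Section 3, we show that the squared distance from $P\mathbf 1$ to $\{0,1\}^n$ has integral $O(nrL^*)$. We then show that the curvature is negligible outside a set of parameters $u$ of measure $O(T)$, where
$$T=\min\{\,n\log n+r^2L^*,\ \ nL^*+r^2\log n\,\}.\tag{3}$$

In Section 4, we combine these facts with an incidence lemma for monotone curves in the plane, and prove
$$I_{PD}=O(n\sqrt r\log\bar\chi_A^*+nr\log n)\qquad\text{and}\qquad I_{PD}=O\big(\sqrt{nrL^*T}\big)$$
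(Theorem 4.2). The first bound is smaller than that of [8, 9] by a factor of order at least $n^{2.5}/r$. It is also below the iteration bound of [4] by a factor of order at least $n^{1.5}(\log n)/r$.

In Section 5, we take $r\ge C\log n$ and $C\log n\le L\le n/r$, where $C$ is a large constant. We construct problems with $\log\bar\chi_A=O(L)$ and $I_{PD}=\Omega(n\sqrt{rL}/\log n)$ (Theorem 5.2). This matches the second bound up to logarithmic factors when $r^2L\le n$. Section 6 lists the remaining questions.

## 2 Preliminaries

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Quotients and inequalities between vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the $i$th unit vector and $|E|$ for the Lebesgue measure of $E\subset\mathbf R$. We refer to $u$ as time.

### 2.1 The condition number and elementary vectors

Let $W=\ker A$. A nonzero vector of a subspace is *elementary* if its support is minimal. We use the following known facts.

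- **(F1)** $\bar\chi_A=\sup_D\|A^T(ADA^T)^{-1}AD\|$, where $D$ ranges over the positive diagonal matrices [14].
- **(F2)** $\bar\chi_A$ depends only on $W$, and is unchanged when $W$ is replaced by $W^\perp$ [7].
- **(F3)** Every vector $v$ of a subspace of $\mathbf R^n$ is a sum of at most $n$ elementary vectors $g$ that *conform* to $v$, that is, $g_iv_i>0$ whenever $g_i\ne0$ [12].

If $g$ is elementary in $W$ and $g_i\neq0$, then
$$\|g\|_\infty\le\bar\chi_A|g_i|.\tag{4}$$
Indeed, extend $\mathrm{supp}(g)\setminus\{i\}$ to a basis $B$. Then $-g_B/g_i$ is a column of $A_B^{-1}A$.

Scaling the columns does not change $P$ or $Q$, and exchanging the primal and the dual problem exchanges them. For the upper bounds we may therefore assume that $\dim W=r$, work with
$$\chi=\bar\chi_A,\qquad \ell=\log n,\qquad L=\log(n\chi),$$
and take the infimum over scalings at the end.

We also need two simple covering facts.

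- **(C1)** A finite family of compact intervals has a subfamily with the same union which splits into two families of pairwise disjoint intervals. (Take a minimal subfamily, sort it, and alternate.)
- **(C2)** If an integer $a(b)<b$ is assigned to each $b$ in a finite set of integers, then the set is covered by pairwise disjoint intervals $(a(b),b]$. (Repeatedly take the largest uncovered $b$.)

### 2.2 Estimates along the central trajectory

Put $p=P\mathbf 1$ and $q=Q\mathbf 1$. Note that $\mathrm{Im}\,P=X^{-1}W$. Differentiating $x\circ s=e^u\mathbf 1$ gives
$$p=\frac{d\log x}{du},\qquad q=\frac{d\log s}{du},\qquad p+q=\mathbf 1,\qquad p^Tq=0.$$
Fix the solutions $x^*,s^*$ of an optimal basis, and let $J=\mathrm{supp}(x^*)$ and $K=\mathrm{supp}(s^*)$. Then $J$ has at most $n$ elements and $K$ has at most $r$. In Sections 2–4, the letters $j$ and $k$ denote elements of $J$ and $K$, respectively.

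**Lemma 2.1.** *The following statements hold.*

(a) $x^*/x\le n\mathbf 1$, $\ s^*/s\le n\mathbf 1$, $\ p=P(s^*/s)$ *and* $q=Q(x^*/x)$.

(b) *If $u'\le u$, then $x(u')\le2n\,x(u)$ and $s(u')\le 2n\,s(u)$.*

(c) $|P_{ii'}|$ *and* $|Q_{ii'}|$ *are at most* $\chi\min(x_i/x_{i'},\,x_{i'}/x_i)$.

(d) $|p_i|\le n^2\chi\sum_k e^{-|\log(s_i/s_k^*)|}$ *and* $|q_i|\le n^2\chi\sum_je^{-|\log(x_i/x_j^*)|}$.

*Proof.* From $(x-x^*)^T(s-s^*)=0$ we get $\mathbf 1^T(x^*/x+s^*/s)=n$. Moreover, $\mathbf 1-x^*/x\in\mathrm{Im}\,P$ and $\mathbf 1-s^*/s\in\mathrm{Im}\,Q$. This proves (a).

Statement (b) is the standard near-monotonicity of the trajectory [15]. The same orthogonality gives $\mathbf 1^T(x(u')/x(u)+s(u')/s(u))=n(1+e^{u'-u})\le 2n$.

By (F1), $\|X^{-1}QX\|\le\chi$. Since $Q$ is symmetric and $\chi\ge1$, (c) follows.

By (a) and (c), $|P_{ik}|s_k^*/s_k\le\chi\min(n^2s_i/s_k^*,\,s_k^*/s_i)$. Summing over $k$ gives the first bound in (d). The second is symmetric. ∎

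In place of the max central path of [2], we use the envelope
$$\hat x_i(u)=\sup_{u'}\ x_i(u')\min(1,e^{u-u'}).$$
It is continuous, and by Lemma 2.1(b),
$$x\le\hat x\le2nx,\qquad \hat x\text{ is nondecreasing},\qquad e^{-u}\hat x\text{ is nonincreasing}.\tag{5}$$

## 3 Localization of the Curvature

### 3.1 An energy estimate

Let $\delta_i=\min(|p_i|,|q_i|)$. We call an index $i$ *active* at time $u$ if $\delta_i(u)>n^{-3}$. Let $n_{\rm act}(u)$ be the number of active indices, and let $\mathcal A=\{u\mid n_{\rm act}(u)\ge1\}$.

**Proposition 3.1.** *We have $\int_{\mathbf R}\|\delta\|^2du=O(nrL)$. For every measurable set $E$,*
$$\int_E\kappa\,du\le|E|+O\big(\sqrt{nrL|E|}\big).\tag{6}$$

*Proof.* Let $f(\sigma)=n^2\chi\sum_ke^{-|\sigma-\log s_k^*|}$ and $S=\{i\mid f(\log s_i)\ge1/2\}$. Since $\|p\|^2=\mathbf 1^Tp$, the indicator vector $\mathbf 1_S$ satisfies
$$\|\delta\|^2\le\|p-\mathbf 1_S\|^2=\sum_{i\notin S}p_i+\sum_{i\in S}q_i.$$
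For $i\notin S$, Lemma 2.1(d) gives $q_i>1/2$ and $p_i\le2f(\log s_i)q_i$. Thus
$$\|\delta\|^2\le\sum_i\min\{1,2f(\log s_i)\}\,\frac{d\log s_i}{du}.$$
Each term is an exact derivative. Its integral over any interval is at most $\int_{\mathbf R}\min\{1,2f(\sigma)\}\,d\sigma=O(rL)$. This proves the first claim.

Next, $|p_iq_i|\le\delta_i+\delta_i^2$ implies $\kappa\le1+\|\delta\|$. The Cauchy–Schwarz inequality now gives (6). ∎

**Lemma 3.2.** *We have $\kappa\le\sqrt{n_{\rm act}}$ on $\mathcal A$, and $\int_{\mathbf R\setminus\mathcal A}\kappa\,du=O(rL)$.*

*Proof.* Since $p^Tq=0$ and $p_iq_i\le\min(1/4,\delta_i)$,
$$\kappa^2\le\|p\circ q\|_1=2\sum_i\max(p_iq_i,0)\le n_{\rm act}/2+2n^{-2}.$$
This gives the first claim, and shows that $\kappa\le 2/n$ outside $\mathcal A$.

Let $u_{jk}=\log(x_j^*s_k^*)$. Multiplying the bounds in Lemma 2.1(d) gives $|p_iq_i|\le n^4\chi^2\sum_{j,k}e^{-|u-u_{jk}|}$. Hence, outside $\mathcal A$,
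$$\kappa\le\sum_{j,k}\min\{2/n,\ n^3\chi e^{-|u-u_{jk}|/2}\}.$$
There are at most $nr$ terms, and each has integral $O(L/n)$. ∎

### 3.2 Heights

For an index $i$ in the support of some vector of $W$, define its *height* by
$$\lambda_i(u)=\max\Big\{\log\frac{\|g\|_\infty}{\|g/\hat x(u)\|_\infty}\ \Big|\ g\text{ elementary in }W,\ g_i\ne0\Big\}.$$
The other indices have zero rows in $P$ and will be ignored. By (5), both $\lambda_i(u)$ and $u-\lambda_i(u)$ are nondecreasing.

The next lemma is a quantitative form of the transitivity of connectivity in a matroid. It is related to the triangle inequality for circuit ratios in [4].

**Lemma 3.3.** *If $|P_{ii'}(u)|\ge\eta>0$, where $i=i'$ is allowed, then at time $u$*
$$\log(\eta/n)\le\lambda_i-\log x_i\le\log(2n\chi),\qquad|\lambda_i-\lambda_{i'}|\le\log(4n^3/\eta).$$

*Proof.* The upper bound on $\lambda_i$ follows from (4) and (5). Applying (F3) to $XP\mathbf e_{i'}\in W$ gives an elementary vector $g$ with $|g|\le x$ and $|g_i|\ge\eta x_i/n$. This proves the lower bound.

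For the last inequality, it suffices by symmetry to bound $\lambda_i$ from below. We work in $V=X^{-1}W$. Let $g$ be elementary in $V$ such that $Xg$ attains $\lambda_{i'}$. Let $S$ be its support, and choose $a$ with $|x_ag_a|=\|Xg\|_\infty$. If $i\in S$, then $\lambda_i\ge\lambda_{i'}$. So assume $i\notin S$, and let $\pi$ delete the coordinates in $S$. The kernel of $\pi$ on $V$ is $\mathbf Rg$. Therefore each vector of $\pi V$ has a unique lift $z\in V$ with $z_a=0$.

Put $v=P\mathbf e_i$. Then $\|v\|\le1$, and $v$ has the least norm among the vectors of $V$ whose $i$th coordinate is $v_i$. Decompose $\pi v$ by (F3) in the space $\pi V$. Keep the terms with nonzero $i$th coordinate, lift them, and let $\bar z$ be the sum of the lifts. Then $\bar z_i=v_i$ and $|\pi\bar z|\le|\pi v|$. Since $\|\bar z\|\ge\|v\|$, we obtain
$$\|\bar z_S\|\ge\|v_S\|\ge|v_{i'}|\ge\eta.$$
Thus one of the lifts, say $z$, satisfies $\|z_S\|_\infty\ge\eta/n^2$. It also satisfies $\|\pi z\|_\infty\le1$.

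Choose $b\in S$ with $|z_b|=\|z_S\|_\infty$ and put $g'=g-(g_b/z_b)z$. Then
$$g'_a=g_a,\qquad g'_b=0,\qquad g'_i\ne0,\qquad\|g'\|_\infty\le(2n^2/\eta)\|g\|_\infty.$$
The vector $g'$ is elementary. To see this, let $y\in V$ have support in that of $g'$. As $\pi g'$ is elementary in $\pi V$, we have $\pi y=\tau\pi g'$ for some $\tau$. Then $y-\tau g'$ is a multiple of $g$ vanishing at $b$, so it is zero.

Finally, by (5),
$$e^{\lambda_i}\ge\frac{|x_ag_a|}{\|g'\|_\infty},\qquad e^{\lambda_{i'}}\le\frac{2n|x_ag_a|}{\|g\|_\infty}.$$
The lemma follows. ∎

### 3.3 Links and windows

For $\theta\in\{10,20\}$, we say that $(j,k)$ is *$\theta$-linked at time $u$ through $i$* if
$$\hat x_j(u)\le n^6x_j^*,\qquad s_k(u)\le n^4s_k^*,\qquad|P_{ij}(u)|\ge n^{-\theta},\qquad|P_{ik}(u)|\ge n^{-\theta}.$$
In this case, Lemma 2.1(a), (c) and Lemma 3.3 give
$$\begin{aligned}&\lambda_i,\ \lambda_j,\ \lambda_k\ \text{ differ by }O(\ell),\\ &\lambda_i,\ \log x_i,\ \log x_j^*,\ u-\log s_k^*\ \text{ differ by }O(L).\end{aligned}\tag{7}$$

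**Lemma 3.4.** *If $i$ is active at $u$, then some pair is 10-linked at $u$ through $i$.*

*Proof.* By Lemma 2.1(a), some $j$ satisfies $|Q_{ij}|x_j^*/x_j\ge n^{-4}$. Hence $x_j\le n^4x_j^*$, $\hat x_j\le n^6x_j^*$ and $|Q_{ij}|\ge n^{-5}$. Likewise, some $k$ satisfies $s_k\le n^4s_k^*$ and $|P_{ik}|\ge n^{-5}$. If $i\ne j$, then $|P_{ij}|=|Q_{ij}|$. If $i=j$, then $P_{ii}\ge P_{ik}^2\ge n^{-10}$. ∎

The times at which $(j,k)$ is 20-linked form a closed set, which is bounded by (7). When this set is nonempty, we call its convex hull $U_{jk}$ the *window* of the pair.

**Lemma 3.5.** *For a suitable absolute constant $C_1$, the union of the windows of length at least $C_1\ell$ has measure $O(nL)$.*

*Proof.* The functions $\alpha_j=\lambda_j-\log x_j^*$ and $\beta_k=u-\lambda_k-\log s_k^*$ are nondecreasing. By (7), at both ends of $U_{jk}$ they lie in $[-C_0L,C_0L]$ for an absolute constant $C_0$, and they satisfy
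$$\alpha_j+\beta_k=u-\log(x_j^*s_k^*)+O(\ell).$$
Truncate all the $\alpha_j$ and $\beta_k$ to $[-C_0L,C_0L]$, and let $F$ be their sum. Then $F$ is nondecreasing, with total increase $O(nL)$. Across $U_{jk}$ it increases by at least $|U_{jk}|-O(\ell)$. If $C_1$ is large, this is at least $|U_{jk}|/2$ for the windows in question. Now apply (C1). ∎

We call these windows *long* and the others *short*.

### 3.4 A determinant potential

There may be about $nr$ windows. We now use $\dim W=r$ to show that $O(r^2)$ of them suffice, apart from a small set of times. Let
$$d_j=\sup\{u\mid\hat x_j(u)\le n^6x_j^*\},\qquad D_\tau=\bigcup_{j:\ d_j\text{ finite}}[d_j-2\tau,\,d_j].$$
Then $|D_\tau|\le2n\tau$. If $(j,k)$ is linked at a time $u\notin D_\tau$, then $u+2\tau<d_j$.

**Lemma 3.6.** *For each $k$ there is a nonincreasing function $\Psi_k$, with total decrease $O(rL)$, that has the following property. Let $40\ell\le\tau\le40L$ and $u_1,\dots,u_\nu\in[u-\tau,u]$, and let $j_1,\dots,j_\nu$ satisfy $d_{j_a}>u+\tau$. Suppose that, at each time $u_a$, the pair $(j_a,k)$ is 10-linked and no pair $(j_b,k)$ with $b\ne a$ is 20-linked. Then*
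$$\Psi_k(u)-\Psi_k(u+\tau)\ge\nu\tau.$$

*Proof.* Let $\rho(u)=e^u/s_k^*$, and let $G(u)$ be the symmetric operator on $W$ with $v^TG(u)v=\rho(u)^2\|v/\hat x(u)\|^2$. Let $R=e^{C_2L}$, where $C_2$ is fixed below, and define
$$M=(G+R^{-2}I)^{-1}+R^{-2}I,\qquad\Psi_k=\log\det M.$$
By (5), $M$ is nonincreasing in the semidefinite order. Its eigenvalues lie in $[R^{-2},2R^2]$, so the total decrease of $\Psi_k$ is $O(rL)$.

Let $(j_a,k)$ be 10-linked at $u_a$ through $i_a$, and put $v_a=X(u_a)P(u_a)\mathbf e_{i_a}\in W$. By (5) and Lemma 2.1(c),
$$\|v_a/\hat x(u)\|\le1,\qquad\|v_a\|\le\sqrt n\,\chi\, x_{i_a}(u_a).$$
By (7) and $\tau\le40L$, we can fix an absolute constant $C_2$ for which
$$\|v_a\|\le R\rho(u),\qquad x_{j_a}^*\ge\rho(u+\tau)/R.\tag{8}$$

The indices $j_a$ are distinct, so $\nu\le n$. Define $\Phi:W\to\mathbf R^\nu$ by $(\Phi v)_a=v_{j_a}/x^*_{j_a}$. The matrix $[\Phi v_1,\dots,\Phi v_\nu]$ has entries $P_{j_bi_a}(u_a)\,x_{j_b}(u_a)/x_{j_b}^*$. In absolute value, the diagonal entries are at least $n^{-11}$. The other entries are at most $n^{-14}$, because $(j_b,k)$ is not 20-linked at $u_a$. Hence the least singular value is at least $n^{-12}$, and $\Phi$ is onto.

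Take a unit vector $y\in\mathbf R^\nu$ and let $\phi=\Phi^Ty\in W$. There is a combination $v=\sum_a\xi_av_a$ with $\Phi v=y$ and $\sum_a|\xi_a|\le n^{12.5}$. By the Cauchy–Schwarz inequality and (8),
$$\phi^TM(u)\phi\ge\frac{(\phi^Tv)^2}{v^TG(u)v+R^{-2}\|v\|^2}\ge n^{-26}\rho(u)^{-2}.$$

On the other hand, $d_{j_a}>u+\tau$ gives $|\phi^Tw|\le n^6\|w/\hat x(u+\tau)\|$ for all $w\in W$. Also $\|\phi\|\le R/\rho(u+\tau)$ by (8). Therefore
$$\phi^TM(u+\tau)\phi\le(n^{12}+1)\rho(u+\tau)^{-2}\le n^{39}e^{-2\tau}\phi^TM(u)\phi\le e^{-\tau}\phi^TM(u)\phi.$$
This holds on a subspace of dimension $\nu$. By the min-max principle, at least $\nu$ eigenvalues of $M(u)^{-1}M(u+\tau)$ are at most $e^{-\tau}$. All of them are at most one, and the claim follows. ∎

**Proposition 3.7.**

(a) $|\mathcal A|=O(n\ell+r^2L)$.

(b) *There are a set $\mathcal E$ of measure $O(nL)$ and a family $\mathcal U$ of $O(r^2)$ short windows with the following property. If $i$ is active at $u\notin\mathcal E$, then $u$ lies in some $U_{jk}\in\mathcal U$ with $\lambda_i(u)=\lambda_k(u)+O(\ell)$. In particular, $|\mathcal A|=O(nL+r^2\ell)$.*

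*Proof.* In both parts we divide $\mathbf R$ into consecutive blocks of length $\tau$.

For (a), let $\tau=40\ell$. If a block meets $\mathcal A\setminus D_\tau$, then Lemma 3.4 and Lemma 3.6 with $\nu=1$ show that $\sum_k\Psi_k$ decreases by at least $\tau$ on the next block. Such blocks therefore have total length $O(r^2L)$. Adding $|D_\tau|$ gives (a).

For (b), let $\tau=40L$, and let $\mathcal E$ be the union of $D_\tau$ and the long windows. By Lemma 3.5, $|\mathcal E|=O(nL)$. Call a pair *relevant* if it is 10-linked at some time outside $D_\tau$, and fix one such time for each relevant pair.

For each $k$, apply (C1) to the windows of the relevant pairs $(j,k)$. Consider one of the two disjoint families so obtained. If $\nu$ of its windows have their fixed times in one block, then disjointness gives the hypothesis of Lemma 3.6. So $\Psi_k$ decreases by at least $\nu\tau$ on the next block. The family thus has $O(rL/\tau)=O(r)$ members. Over all $k$ we have selected $O(r^2)$ windows, and we let $\mathcal U$ consist of the short ones.

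Suppose that $i$ is active at $u\notin\mathcal E$. The pair $(j',k)$ given by Lemma 3.4 is relevant, so $u$ lies in a selected window $U_{jk}$ with the same $k$. This window is short because $u\notin\mathcal E$. The estimate of $\lambda_i(u)$ follows from (7). ∎

## 4 Total Curvature

Propositions 3.1 and 3.7 already give one of our two bounds. For the other, we need to know that few short windows involve many active indices. This will follow from a combinatorial lemma. A *chain* in the plane is a set that is totally ordered by the componentwise order.

**Lemma 4.1.** *Let $Z\subset\mathbf Z^2$ consist of $N$ points with pairwise distinct labels $(j,k)\in J\times K$, and let $\Lambda\ge1$. Suppose that:*

- *the points with a given $j$ form a chain whose first coordinates differ by at most $\Lambda$;*
- *the points with a given $k$ form a chain whose second coordinates differ by at most $\Lambda$.*

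*If $N\ge8n\Lambda$, then $Z$ has a subset of at least $N/2$ points in which every chain has at most $4n+64n^2r\Lambda^3/N^2$ points.*

*Proof.* Write $\alpha,\beta$ for the two coordinates. Put $\gamma=4n\Lambda/N$ and $\gamma'=4r\Lambda/N$. Both are at most $1/2$.

In the chain $y_1<y_2<\cdots$ of a given $j$, discard $y_b$ if $\alpha(y_b)-\alpha(y_a)\ge\gamma(b-a)$ for some $a<b$. By (C2), this discards at most $\Lambda/\gamma$ points for each $j$, hence at most $N/4$ in all. Treat the chains of the labels $k$ in the same way, using $\beta$ and $\gamma'$. At least $N/2$ points remain.

Consider a chain of remaining points. Choose from it one point for each value of $\alpha$, say $z_1<\dots<z_\mu$. All but at most $n$ of the $z_b$ share their label $j$ with an earlier $z_a$. Cover these indices $b$ by disjoint intervals $(a,b]$ as in (C2).

For one such interval, let $\nu$ be the number of points $y\in Z$ with this label $j$ and $z_a<y\le z_b$. Since $z_b$ was not discarded,
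$$1\le b-a\le\alpha(z_b)-\alpha(z_a)<\gamma\nu.$$
The sum $\alpha+\beta$ increases by at least $\nu$ from $z_a$ to $z_b$. Hence $\beta(z_b)-\beta(z_a)>\nu/2>1/(2\gamma)$.

The ranges $[\beta(z_a),\beta(z_b)]$ of the different intervals have disjoint interiors. So at most $2\gamma\Lambda+2$ of them contain the second coordinate of a point with a given label $k$. The $\nu$ points of one interval have distinct labels $k$. Consequently the numbers $\nu$ sum to at most $r(2\gamma\Lambda+2)$, and
$$\mu\le n+\gamma r(2\gamma\Lambda+2)\le2n+32n^2r\Lambda^3/N^2.$$

Symmetrically, $\beta$ takes at most $r+\gamma'n(2\gamma'\Lambda+2)$ values on the chain, and this number obeys the same bound. The size of a chain is at most the number of its values of $\alpha$ plus the number of its values of $\beta$. ∎

We can now prove the main theorem.

**Theorem 4.2.** (Total curvature of the central trajectory)

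*Suppose that $A$ has rank $m$, where $0<m<n$, and that both problems in (1) have interior feasible solutions. Let $r=\min(m,n-m)$ and $L^*=\log(n\bar\chi_A^*)$, and let $T$ be as in (3). Then*
$$\max[I_{\mathcal P},I_{\mathcal D}]\le I_{PD}=O\big(n\sqrt r\,\log\bar\chi_A^*+nr\log n\big),\tag{9}$$
*and*
$$I_{PD}=O\big(\sqrt{nrL^*T}\big)=O\big(n\sqrt{rL^*\log n}+\sqrt n\,r^{1.5}L^*\big).\tag{10}$$
*If $A$ is a 0-1 matrix, then*
$$I_{PD}=O\big(\min\{nm^{1.5},\ nm+\sqrt n\,m^{2.5}\}\log n\big).$$
*If $A$ is totally unimodular, then $I_{PD}=O\big((n\sqrt r+\sqrt n\,r^{1.5})\log n\big)$.*

*Proof.* We use the normalization of Section 2.1. Apply (6) to $E=\mathcal A$, bound $|\mathcal A|$ by Proposition 3.7, and add the term $O(rL)$ from Lemma 3.2. Both bounds on $|\mathcal A|$ are $\Omega(L)$ and $O(nrL)$, so the square root in (6) dominates. This gives (10).

We turn to (9). The curve $\Gamma_i(u)=(\lambda_i(u),\,u-\lambda_i(u))$ is nondecreasing and 1-Lipschitz in each coordinate. For each $U_{jk}\in\mathcal U$, mark the point $\Gamma_k(u_0)$, where $u_0$ is the left end of the window. By (7) and Proposition 3.7(b), there is $w=\Theta(\ell)$ such that the following hold in the maximum norm.

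1. The marked point of $U_{jk}$ is within $w$ of the curves $\Gamma_j$ and $\Gamma_k$, and within $O(L)$ of $(\log x_j^*,\log s_k^*)$.
2. If $i$ is active at $u\notin\mathcal E$, then $\Gamma_i(u)$ is within $w$ of a marked point.

Identify $z\in\mathbf Z^2$ with the square $2w(z+[0,1)^2)$. Keep the $O(r^2)$ squares that contain a marked point, and label each with the pair $(j,k)$ of one such point. Distinct squares receive distinct labels. Say that $i$ *visits* $z$ if $\Gamma_i$ comes within $w$ of the square, and let $\nu(z)$ be the number of visitors.

Split the squares into four classes according to $z\bmod2$, and consider one class. If $i$ visits $z$ and later $z'$, then monotonicity gives $z\le z'+(1,1)$, and parity gives $z\le z'$. So the squares visited by one index form a chain. By property 1, the class satisfies the chain conditions of Lemma 4.1 with an integer $\Lambda=O(L/\ell)$.

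Sort the class so that the numbers of visitors are $\nu_1\ge\nu_2\ge\cdots$. For $N\ge8n\Lambda$, apply Lemma 4.1 to the first $N$ squares and count the visits to the resulting subset. We obtain
$$\frac N2\,\nu_N\le n\Big(4n+\frac{64n^2r\Lambda^3}{N^2}\Big),\qquad\text{so}\qquad\sqrt{\nu_N}=O\Big(\frac n{\sqrt N}+\sqrt r\Big(\frac{n\Lambda}N\Big)^{3/2}\Big).$$
As the class has $O(r^2)$ squares,
$$\sum_{N>8n\Lambda}\sqrt{\nu_N}=O(nr+n\sqrt r\,\Lambda).\tag{11}$$

The coordinates of $\Gamma_i(u)$ sum to $u$. Hence each square $z$ has a time interval $V_z$ of length $O(\ell)$ that contains all visits to it. Enlarge $\mathcal E$ to a set $\mathcal E'$ by adding $V_z$ for the first $8n\Lambda$ squares of each class. Then $|\mathcal E'|=O(nL)$, and (6) gives $\int_{\mathcal E'}\kappa\,du=O(n\sqrt rL)$.

For $u\in\mathcal A\setminus\mathcal E'$, Lemma 3.2 and property 2 give
$$\kappa(u)\le\sqrt{n_{\rm act}(u)}\le\sum_{z:\ u\in V_z}\sqrt{\nu(z)}.$$
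Only squares counted in (11) occur in this sum. The integral over $\mathcal A\setminus\mathcal E'$ is therefore $O(nr\ell+n\sqrt rL)$. Together with Lemma 3.2 and (2), this proves (9).

For a 0-1 matrix, Cramer's rule and Hadamard's inequality give $\bar\chi_A\le nm^{m/2}$, so $L^*=O(m\log n)$. For a totally unimodular matrix, $\bar\chi_A\le n$. The last two claims follow from (9) and (10). ∎

**Remark.** The vectors $b$ and $c$ determine where the windows lie, but do not enter the bounds. No nondegeneracy assumption is needed.

## 5 A Lower Bound

In this section we show that the term $n\sqrt{rL^*}$ in (10) is necessary up to logarithmic factors. We first observe that each oscillation of a ratio of two variables contributes a constant to the integral.

**Lemma 5.1.** *Suppose that, within a time interval $U$, some function $\log(x_i/x_{i'})$ rises by at least one and also falls by at least one. Then $\int_U\kappa\,du\ge1/4$.*

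*Proof.* The relations $\ddot x/x\in\mathrm{Im}\,P$ and $\ddot s/s\in\mathrm{Im}\,Q$ give $\dot p-p\circ q\in\mathrm{Im}\,P$ and $\dot p+p\circ q\in\mathrm{Im}\,Q$. By orthogonality, $\|\dot p\|=\kappa^2$. Also $\|\delta\|_\infty\le\kappa$, so the derivative $(q-p)\circ\dot p$ of $p\circ q$ has norm at most $(1+2\kappa)\kappa^2$. Therefore
$$\Big|\frac d{du}\log(1+2\kappa)\Big|\le\kappa\qquad\text{wherever }\kappa>0.$$

The derivative of $\log(x_i/x_{i'})$ is $p_i-p_{i'}$. There are three cases.

- If $\kappa<1/2$ on $U$, no coordinate of $p$ equals $1/2$. Then $p_i-p_{i'}$ stays within $2\kappa$ of a constant, and either the rise or the fall gives $\int_U2\kappa\ge1$.
- If $\kappa\ge1/4$ on $U$, then $|p_i-p_{i'}|\le1+2\kappa\le6\kappa$, so $\int_U6\kappa\ge2$.
- Otherwise $\kappa$ passes between $1/4$ and $1/2$, and $\int_U\kappa\ge\log(4/3)>1/4$. ∎

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $r\ge C\log n$ and $C\log n\le L\le n/r$. Then there is a pair (1) with interior feasible solutions, at most $n$ variables, $\dim\ker A\le r$ and $\log\bar\chi_A=O(L)$, for which*
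$$I_{PD}=\Omega\big(n\sqrt{rL}/\log n\big).$$

The construction repeats one inequality many times, as in [6, 11]. It also uses a sum of iterated tent maps as in Yarotsky [16], written with linear inequalities in the manner of Ben-Tal and Nemirovski [3]. Alternating cuts make the trajectory sweep repeatedly across the teeth of the tent map.

*Proof.* We take $C$ large, which forces $n$ to be large. Put
$$B=\Big\lfloor\frac r{2\log n}\Big\rfloor,\qquad M=\Big\lfloor\frac n{4B}\Big\rfloor,\qquad N=\Big\lfloor\frac n2\Big\rfloor,\qquad\theta=\frac1{\lceil M/L\rceil}.$$
Then $\theta\le L/M\le1/4$ and $N\theta\ge BL/2$. Let $h$ be the largest integer with $120\,h4^h\le N\theta$. Thus $h+3\le2\log n$ and $2^h=\Omega(\sqrt{BL/\log n})$. In particular, $2^h$ is large.

Define integers $\sigma_M=1/\theta$ and $\sigma_j=\lceil(1+3\theta)\sigma_{j+1}\rceil$ for $1\le j<M$. Since $\sigma_j\le(1+4\theta)\sigma_{j+1}$, we have $\sigma_1\le ne^{4L}$.

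Let $\omega$ be sufficiently large in terms of all these parameters. For $1\le a\le B$ and $1\le j\le M$, put
$$y_{aj}=\omega^{2(aM+j)},\qquad\phi_{a1}(y)=\sigma_1y,\qquad\phi_{aj}(y)=\sigma_jy+y_{aj}/\omega\quad(j\ge2).$$
As $\omega\to\infty$, the ratio $\phi_{ai}(y_{aj})/\phi_{aj}(y_{aj})$ tends to $\sigma_i/\sigma_j$ for $i<j$, and to infinity for $i>j$. We may therefore assume that
$$\phi_{ai}(y_{aj})\ge(1+2\theta|i-j|)\,\phi_{aj}(y_{aj}).\tag{12}$$

The problem has $B$ blocks. Block $a$ has its own variables $y,v,z_0,\dots,z_h$ and the inequalities
$$\begin{gathered}0\le z_0\le v,\qquad y\le\omega y_{aM},\\ 0\le z_i,\quad z_i\le2z_{i-1},\quad z_i\le2(v-z_{i-1})\qquad(1\le i\le h),\\ v+\theta z_0\le\phi_{aj}(y)\quad(j\text{ even}),\qquad v+\theta(v-z_0)\le\phi_{aj}(y)\quad(j\text{ odd}).\end{gathered}$$
We call the inequalities of the last line *cuts*. Put $w_a=v+\theta\sum_{i=1}^h4^{-i}z_i$, so that $v\le w_a\le(1+\theta/3)v$ at feasible points. Put $w=\sum_aw_a$ and add $N$ copies of the inequality $w\ge0$. We minimize $\sum_a\omega^ay^{(a)}$, where $y^{(a)}$ is the variable $y$ of block $a$.

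The feasible set is a full-dimensional polytope of dimension $B(h+3)\le r$. It has $B(M+3h+3)+N\le n$ inequalities, and the optimal value is zero. Taking the slacks as $x$ gives a pair (1) with interior feasible solutions.

If $x$ is central and $\tilde x$ is feasible with the same objective value, then $s^T(\tilde x-x)=0$. Hence
$$N\,\frac{\tilde w-w}w=\sum\nolimits'\Big(1-\frac{\tilde x_i}{x_i}\Big),\tag{13}$$
where the sum omits the copies of $w$. Each term is at most one.

*Step 1: one block dominates at a time.* When $y\le y_{aM}$ in block $a$, stationarity of the barrier problem in $y$ gives
$$e^{-u}\omega^a\ge\frac1y-\frac1{\omega y_{aM}-y}\ge\frac1{2y}.$$
Here we used that the first cut has slack at most $\sigma_1y$. The duality gap gives $\omega^{a'}y^{(a')}\le ne^u$ for every $a'$. So $y$ tends to zero as $u\to-\infty$ and exceeds $y_{aM}$ for large $u$.

Say that block $a$ is *running* when $y\in[y_{a1},y_{aM}]$. At such times $y^{(a')}\le2ny/\omega$ for all $a'\ne a$. For $a'>a$ this follows from the two inequalities above. For $a'<a$ it follows from the upper bound imposed on $y^{(a')}$. In particular, two blocks never run at the same time.

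Replacing $v$ by $y/2$ and all $z_i$ by zero keeps the block feasible, so (13) gives $w\ge y/(2n)$. Since $w_{a'}\le2\sigma_1y^{(a')}$ and $\omega$ is large, we conclude that $w\le2v$ while block $a$ is running. In the next two steps we assume that it is running.

*Step 2: the variable $z_h$ follows the tent map.* Fix $v$, and let $S(z)=\min(2z,2(v-z))$. The function $f_i(z)=\sum_{l=i}^h4^{-l}S^{l-i}(z)$, where powers of $S$ are iterates, has slope at least
$$4^{-i}-\sum_{l=i+1}^h4^{-l}2^{l-i}=4^{-h}2^{h-i}.$$
Let $\tilde z_i=S^i(z_0)$, and leave the other variables unchanged. By telescoping, and because $S$ is 2-Lipschitz,
$$\frac{\tilde w-w}\theta=\sum_{i=1}^h\big[f_i(S(z_{i-1}))-f_i(z_i)\big]\ge4^{-h}\sum_{i=1}^h2^{h-i}\big(S(z_{i-1})-z_i\big)\ge4^{-h}|z_h-\tilde z_h|.$$
At most $3h$ terms in (13) are nonzero. Hence
$$|z_h-S^h(z_0)|\le\frac{6h4^h}{N\theta}\,v\le\frac v{20}.\tag{14}$$

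*Step 3: the ratio $z_0/v$ alternates.* Suppose that $y=y_{aj}$. Put $\rho=\phi_{aj}(y)$ and write $v=(1-\theta\Delta)\rho$, where $\Delta\ge0$. Compare with the point $\tilde v=\rho$, $\tilde z_1=\dots=\tilde z_h=0$, where $\tilde z_0=0$ for even $j$ and $\tilde z_0=\rho$ for odd $j$. It is feasible by (12), and $\tilde w-w\ge\theta\rho(\Delta-1/3)$.

By (12), the slack of a cut $i\ne j$ is at least $\theta\rho|i-j|$. It decreases by at most $\theta\rho(1+\Delta)$. If $\Delta>0.4$, then (13) and $w\le2\rho$ give
$$\frac{N\theta}2\Big(\Delta-\frac13\Big)\le3h+3+2(1+\Delta)(1+\log M).$$
This contradicts $N\theta\ge(C/2)\log n$ for large $C$. So $\Delta\le0.4$, and $v\ge0.9\rho$. Cut $j$ now shows that $z_0/v\le0.45$ for even $j$ and $z_0/v\ge0.55$ for odd $j$.

*Step 4: counting oscillations.* By Steps 1 and 3, there are $B(M-1)=\Omega(n)$ time intervals with disjoint interiors, on each of which a block is running and $z_0/v$ crosses $[0.45,0.55]$ without leaving it. At consecutive multiples $z_0/v$ of $2^{-h}$, the value $S^h(z_0)/v$ alternates between 0 and 1. By (14), the ratio $z_h/z_0$ of two slacks alternates $\Omega(2^h)$ times between values at most $1/9$ and values at least 1. Lemma 5.1 yields
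$$I_{PD}=\Omega(n2^h)=\Omega\big(n\sqrt{rL}/\log n\big).$$

*Step 5: the condition number.* Consider the coefficient matrix of one block, with an extra row for $w_a$. It does not involve $\omega$. Let $W_0$ be its column space. Multiplying the cuts by $1/\theta$ and the extra row by $4^h/\theta$ makes the matrix integral. These factors are at most $n^2$.

The cuts involve only three variables, so a nonsingular maximal submatrix contains at most three of them. The rows other than the cuts and the extra row have norm at most 3. By Hadamard's inequality, all maximal minors are at most $3^{h+3}n^{O(1)}\sigma_1^3=e^{O(L)}$ in absolute value. The entries of an elementary vector of a column space are proportional to maximal minors. So the ratios of nonzero entries of elementary vectors of $W_0$ are $e^{O(L)}$.

Now take an elementary vector of $\ker A$. If $w\ne0$, or if a nonzero block has $w_a=0$, minimality forces the vector to involve a single block. Otherwise any two nonzero blocks can be combined to give $w=0$, so exactly two are involved, with $w_a=-w_{a'}\ne0$. In each case, minimality also forces each nonzero block, together with its entry $w_a$, to be elementary in $W_0$. Thus all ratios of nonzero entries are again $e^{O(L)}$. The nonzero entries of $A_{B'}^{-1}A$, for any basis $B'$, are such ratios up to sign. Hence $\bar\chi_A\le ne^{O(L)}$. ∎

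**Corollary 5.3.** *Let $r$ and $L$ exceed a sufficiently large constant times $\log n$, and let $r^2L\le n$. Consider the pairs (1) with interior feasible solutions, at most $n$ variables, $\dim\ker A\le r$ and $\log\bar\chi_A^*\le L$. The supremum of $I_{PD}$ over these pairs is $\Omega(n\sqrt{rL}/\log n)$ and $O(n\sqrt{rL\log n})$. The same holds for $\max[I_{\mathcal P},I_{\mathcal D}]$.*

*Proof.* Apply Theorem 5.2 with $L$ divided by a suitable constant, and use (10) and (2). ∎

## 6 Concluding discussion

We have shown that the total curvature of the central trajectory is $O(n\sqrt r\log\bar\chi_A^*+nr\log n)$. For fixed rank and condition number, it is thus nearly linear in the number of variables. In the range of Corollary 5.3, we determined its worst-case order up to logarithmic factors, and found that it grows only as the square root of $\log\bar\chi_A^*$.

We have not proved matching lower bounds outside that range. In particular, we do not know whether the term $nr\log n$ in (9) can be reduced to $n\sqrt r\log n$. Our results concern the curvature integrals. Through [9] they control the Mizuno–Todd–Ye algorithm in the limit of small neighborhoods, but we claim no iteration bound for a fixed neighborhood.

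## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, Vol. 2 (2018), pp. 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh: Interior point methods are not worse than simplex. *SIAM Journal on Computing* (2025). arXiv:2206.08810.

[3] A. Ben-Tal and A. Nemirovski: On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, Vol. 26 (2001), pp. 193–205.

[4] D. Dadush, S. Huiberts, B. Natura and L. A. Végh: A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Mathematical Programming* (2024). arXiv:1912.06252.

[5] D. Dadush, H. Ma, B. Natura and L. A. Végh: Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. 2026.

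[6] A. Deza, T. Terlaky and Y. Zinchenko: Central path curvature and iteration-complexity for redundant Klee–Minty cubes. AdvOL-Report 2006/03, McMaster University, 2006.

[7] C. C. Gonzaga and H. J. Lara: A note on properties of condition numbers. *Linear Algebra and its Applications*, Vol. 261 (1997), pp. 269–273.

[8] S. Kakihara, A. Ohara and T. Tsuchiya: Information geometry and primal-dual interior-point algorithms. Manuscript, November 2009.

[9] R. D. C. Monteiro and T. Tsuchiya: A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, Vol. 115 (2008), pp. 105–149.

[10] M. Mut and T. Terlaky: An analogue of the Klee–Walkup result for Sonnevend's curvature of the central path. *Optimization Online*, April 2013.

[11] M. Mut and T. Terlaky: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. *Optimization Online*, August 2014.

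[12] R. T. Rockafellar: The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, pp. 104–127, University of North Carolina Press, 1969.

[13] G. Sonnevend, J. Stoer and G. Zhao: On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, Vol. 52 (1991), pp. 527–553.

[14] M. J. Todd, L. Tunçel and Y. Ye: Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems. *Mathematical Programming*, Vol. 90 (2001), pp. 59–70.

[15] S. A. Vavasis and Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, Vol. 74 (1996), pp. 79–120.

[16] D. Yarotsky: Error bounds for approximations with deep ReLU networks. *Neural Networks*, Vol. 94 (2017), pp. 103–114.
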